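\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{enumitem}
\usepackage{cite}
\usepackage[colorlinks=true,allcolors=black]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{problem}[theorem]{Problem}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\CC}{\mathbb C}
\newcommand{\cH}{\mathcal H}
\newcommand{\cC}{\mathcal C}
\newcommand{\cA}{\mathcal A}
\newcommand{\su}{\mathsf u}
\newcommand{\Id}{\mathrm{Id}}
\DeclareMathOperator{\rank}{rank}

\title{Generic Local Identifiability in Finite-Horizon Inverse Optimal Control\\
with Unknown Analytic Dynamics, Hidden States and Hidden Inputs}
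\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Inverse optimal control seeks the objective behind an agent's optimal behavior. We consider the finite-horizon problem in which the dynamics, the cost and the sensor are unknown real-analytic functions, and neither the state nor the input is recorded. The data are the noiseless outputs, on an arbitrarily short time window, of all optimal trajectories near an equilibrium. The conclusions are local, and every model must have a regular linear--quadratic (LQ) approximation that is observable in closed loop.

We prove that, for almost every LQ approximation, \emph{one generic scalar sensor} identifies a control-affine plant with input-quadratic cost within that class. The state dimension and the number of inputs are determined. So are the dynamics, both cost terms and the sensor, up to changes of state and input coordinates, scaling and potential shaping. Among arbitrary analytic models we find a sharp threshold. For almost every LQ approximation with $n\ge2$ states and $m$ inputs, every model with at least $\min\{m+1,n\}$ outputs is identifiable, and, when $m$ is not known in advance, no model with fewer outputs is.

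The underlying mechanism is that the optimal trajectories, which fill a set of dimension at most $n+1$, determine every analytic function on the $2n$-dimensional phase space. This holds under a nonresonance condition on the Hamiltonian eigenvalues and an explicit condition on the terminal weight. We also show that strong resonances destroy identifiability.
\end{abstract}

\section{Introduction}

In inverse optimal control (IOC) one watches an agent that acts optimally and tries to infer what it optimizes. In motor control and neuroscience, the observer usually knows much less than the agent does. The plant is nonlinear and has no reliable model, the control signals are internal, and only a few functions of the state are measured \cite{geadah,straub}. Before a fitted model is interpreted in this situation, one needs to know whether the recordings determine it at all.

Most uniqueness results take the dynamics as given. For linear plants the subject begins with Kalman~\cite{kalman}. The continuous-time finite-horizon problem is analyzed in \cite{li,cao}, and partial state measurements are treated in discrete time in \cite{yu2021}. Jean and Maslovskaya~\cite{jm2018,jm2019} and Jean, Maslovskaya and Zelenko~\cite{jmz} study quadratic costs on known linear, control-affine and sub-Riemannian systems. They observe optimal state trajectories and relate nonuniqueness to product structures.

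For unknown dynamics, the identifiability results that we know of concern linear plants. Qu et al.~\cite{qu} learn weights from input--output data with the help of a separate exciting experiment. Geadah et al.~\cite{geadah} and Cheng et al.~\cite{cheng} recover system and cost parameters in discrete-time finite-horizon problems. Our starting point is the work of Yu, Ni and Jiang~\cite{ynj}. They observe that the time variation of the finite-horizon gain can take the place of excitation. From full state--input trajectories, they identify a linear plant and a structured quadratic cost whenever two conditioning indices are positive. They leave partial observations and more general objectives open. We show that gain variation carries enough information to determine a nonlinear plant and its cost, even when the state and the input are both hidden.

We make three contributions. All are local statements about exact data and analytic models satisfying Assumption~\ref{ass:standing}.

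First, we prove that one scalar sensor suffices in the class of control-affine plants with input-quadratic costs (Theorem~\ref{thm:one}). The LQ approximation must be controllable and satisfy two explicit conditions that hold almost everywhere. The Taylor polynomial of degree $n$ of the sensor must avoid a proper algebraic set. The observer need not know the sensor, the state dimension or the number of inputs. Nonlinearity is essential: for $n\ge2$, a generic LQ model with one linear sensor is not identifiable, even among LQ models, if the number of inputs is unknown.

Second, we determine how many sensors are needed when nothing is assumed about the form of the dynamics or the cost. For $n\ge2$ and almost every LQ approximation, the answer is $\min\{m+1,n\}$, whatever the nonlinear terms are (Theorem~\ref{thm:threshold}). Both directions follow from explicit criteria involving the zeros of the linearized plant (Theorems~\ref{thm:general} and~\ref{thm:few}). Below the threshold, the data admit an inequivalent explanation by a fully actuated plant.

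Third, we isolate the two facts that make these results possible. Under Assumption~\ref{ass:true}, no nonzero analytic function on phase space vanishes along all optimal trajectories (Theorem~\ref{thm:unique}). With either two independent sensors, or control-affine structure and one sensor of relative degree one, the outputs also determine the symplectic form up to a constant (Theorem~\ref{thm:rigid}). Proposition~\ref{prop:resonance} shows that some arithmetic condition on the eigenvalues is necessary for identifiability when $m\ge2$.

The closest earlier results and the ideas that we borrow are the following.
\begin{itemize}
\item The gain-variation condition $c_{AB}>0$ of \cite{ynj} says that no nonzero \emph{linear} function of $(x,u)$ vanishes on the data. Theorem~\ref{thm:unique} gives the same property for all analytic functions. That the image of an analytic map can be thin and yet lie in no analytic hypersurface was discovered by Osgood~\cite{osgood}.
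\item In \cite{jmz}, two extremal flows are compared through jets of trajectories, as in our Proposition~\ref{prop:flow}. There all geodesics are available and the state space is known. Here only the extremals satisfying one terminal condition are seen, and the state space has to be found.
\item Takens~\cite{takens} reconstructs an autonomous flow from one generic observable. We must in addition separate the observed flow into a plant and a cost.
\item Hamiltonian and gradient realization theory \cite{schaft,cortes} recovers geometric structure from responses to arbitrary known inputs. Our operation $\Gamma$ is a possibly degenerate version of the symmetric product used there. We also adapt the input elimination of Silverman~\cite{silverman} and the separation argument of Rantzer~\cite{rantzer}.
\end{itemize}

Section~\ref{sec:setup} formulates the problem. Section~\ref{sec:ham} recovers the Hamiltonian system, and Section~\ref{sec:joint} recovers the plant and the cost from it. Section~\ref{sec:limits} treats nonidentifiability and genericity. Section~\ref{sec:example} works through an example, and Section~\ref{sec:conclusion} lists open questions.

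\smallskip
\noindent\textit{Notation.}
Unless stated otherwise, functions, maps and differential forms are real-analytic germs at the origin. The symbol $O_k$ denotes a germ whose coefficients are $O(\|\cdot\|^k)$. We write $\partial_v$ for the derivative along a constant vector $v$. A prime always refers to a second model and never denotes a derivative.

\section{Preliminaries and problem formulation}\label{sec:setup}

\subsection{Finite-horizon setup and Hamiltonian representation}

A \emph{model} $\Sigma=(F,\ell,\phi,c)$ describes an agent that solves
\begin{equation}\label{eq:ocp}
\min_{u(\cdot)}\ \phi(x(T))+\int_0^T\ell(x,u)\,dt
\qquad\text{subject to}\qquad \dot x=F(x,u),\quad x(0)=x_0,
\end{equation}
and is observed through $y=c(x)$. Here $x\in\R^n$, $u\in\R^m$, $y\in\R^q$, and
\[
F=Ax+Bu+O_2,\qquad c=Cx+O_2,
\]
\[
\ell=\tfrac12x^\top Qx+x^\top Nu+\tfrac12u^\top Ru+O_3,\qquad
\phi=\tfrac12x^\top Hx+O_3,
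\]
with $Q,R,H$ symmetric. The tuple $(A,B,C,Q,N,R,H)$ is the \emph{LQ approximation}, and the model is \emph{LQ} if all remainders vanish. We call the model \emph{control-affine} if $F$ is affine in $u$ and $\ell$ is a polynomial of degree two in $u$, with coefficients depending on $x$.

Set $\bar A=A-BR^{-1}N^\top$, $\bar Q=Q-NR^{-1}N^\top$, $G_0=BR^{-1}B^\top$, and
\[
\cH=\begin{bmatrix}\bar A&-G_0\\-\bar Q&-\bar A^\top\end{bmatrix},\qquad
\cC=\begin{bmatrix}C&0\end{bmatrix},\qquad
E=\begin{bmatrix}\Id\\H\end{bmatrix}.
\]

\begin{assumption}[Standing assumptions]\label{ass:standing}
Every model, true or candidate, has the following properties.
\begin{enumerate}[label=(A\arabic*),leftmargin=*]
\item\label{A1} $R\succ0$ and $\rank B=m\ge1$.
\item\label{A2} The equation $-\dot P=\bar A^\top P+P\bar A-PG_0P+\bar Q$, $P(T)=H$, has a solution on $[0,T]$.
\item\label{A3} If $\cC e^{t\cH}E\xi=0$ for all $t$, then $\xi=0$.
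\end{enumerate}
\end{assumption}

Condition \ref{A2} holds whenever the quadratic parts of $\ell$ and $\phi$ are positive semidefinite. Condition \ref{A3} is observability of the linearized closed loop. Some condition of this kind is needed, since invisible states can be appended to any model.

By \ref{A1}, the function $u\mapsto\ell+p^\top F$ has a unique small minimizer $\su(x,p)$ for small $z=(x,p)$. It is analytic, and $\su_p(0)=-R^{-1}B^\top$. The minimum value is the Hamiltonian $h(x,p)$. Differentiation gives
\begin{equation}\label{eq:h}
F(x,\su)=h_p,\qquad \ell(x,\su)=h-p^\top h_p,\qquad
G:=-h_{pp}=F_u\big[(\ell+p^\top F)_{uu}\big]^{-1}F_u^\top .
\end{equation}
Thus $G$ is positive semidefinite of rank $m$, and $G(0)=G_0$. In a control-affine model, $G$ depends only on $x$.

Let $\omega=\sum_i dx_i\wedge dp_i$. Define $X_f$ by $\omega(X_f,\cdot)=df$, and put
$\{f,g\}=\omega(X_f,X_g)=df(X_g)=f_x\cdot g_p-f_p\cdot g_x$.
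The extremal field $X:=X_h$ has linear part $\cH$, and we denote its flow by $\Phi_t$. For functions $f,g$ of $x$ alone,
\begin{equation}\label{eq:Gamma}
\nabla_p(Xf)=-G\nabla f,\qquad \Gamma(f,g):=\{Xf,g\}=\nabla f^\top G\,\nabla g .
\end{equation}
We regard $y=c(x)$ as a function of $z$. The terminal manifold is $\Lambda=\{p=\nabla\phi(x)\}$, and we write
\[
z(t;\xi)=\Phi_{t-T}\big(\xi,\nabla\phi(\xi)\big)=e^{(t-T)\cH}E\xi+O(\|\xi\|^2).
\]
The next lemma is classical; compare \cite{willemstein}.

\begin{lemma}
Every small $x_0$ is the initial state of $z(\cdot\,;\xi)$ for exactly one small $\xi$. This extremal, with the control $\su$, is the unique minimizer of \eqref{eq:ocp} among trajectories with $(x,u)$ in a fixed neighborhood of the origin.
\end{lemma}

\begin{proof}
The Lagrangian manifold $\Phi_{t-T}(\Lambda)$ is tangent at the origin to the graph of $P(t)$. Hence it is locally the graph of a gradient $\nabla V(t,\cdot)$ with $V(t,0)=0$, uniformly for $t\in[0,T]$. This gives the first claim. By the method of characteristics, $V_t+h(x,\nabla V)=0$ and $V(T,\cdot)=\phi$. The cost of a small trajectory therefore equals
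$V(0,x_0)+\int_0^T[\ell+\nabla V^\top F-h(x,\nabla V)]\,dt$.
The integrand is nonnegative and vanishes only for $u=\su(x,\nabla V)$.
\end{proof}

\subsection{The inverse problem and the identifiability conditions}

Fix a closed interval $J\subset[0,T]$ of positive length. The \emph{demonstration} with terminal state $\xi$ is the curve $Y(\xi)=y(z(\cdot\,;\xi))|_J$. The observer sees these curves but not their labels $\xi$.

\begin{definition}
Two models $\Sigma,\Sigma'$, possibly with different numbers of states and inputs, are \emph{indistinguishable} if they have the same small demonstrations. That is, for each neighborhood $U'$ of $0\in\R^{n'}$ there is a neighborhood $U$ of $0\in\R^n$ with $Y(U)\subset Y'(U')$, and the same holds with the models exchanged.
\end{definition}

\begin{definition}
The models are \emph{equivalent} if $n'=n$, $m'=m$, and there are a constant $\kappa>0$, a function $s(x)=O_2$ and a local diffeomorphism $(x,u)\mapsto(\sigma(x),\beta(x,u))$ fixing the origin such that
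\begin{equation}\label{eq:equiv}
F'(\sigma,\beta)=D\sigma\,F,\qquad c'\circ\sigma=c,\qquad
\ell'(\sigma,\beta)=\kappa(\ell+\nabla s^\top F),\qquad \phi'\circ\sigma=\kappa(\phi-s).
\end{equation}
\end{definition}

This is an equivalence relation. The function $s$ is potential shaping \cite{ng}, which changes the total cost only by a function of $x_0$. Under \eqref{eq:equiv}, the map
\begin{equation}\label{eq:lift}
x'=\sigma(x),\qquad p'=\kappa\,D\sigma(x)^{-\top}\big(p-\nabla s(x)\big)
\end{equation}
pulls $(\omega',h')$ back to $(\kappa\omega,\kappa h)$ and carries $(X,\Lambda,y)$ to $(X',\Lambda',y')$. Equivalent models are therefore indistinguishable. We study the converse.

\begin{problem}[Output-only inverse optimal control]
Decide whether the true model $\Sigma$ is \emph{identifiable} in a given class, meaning that every model of the class that is indistinguishable from $\Sigma$ is equivalent to it.
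\end{problem}

\begin{lemma}\label{lem:psi}
If $\Sigma$ and $\Sigma'$ are indistinguishable, then $n'=n$ and $Y=Y'\circ\psi$ for an analytic local diffeomorphism $\psi$ fixing the origin.
\end{lemma}

\begin{proof}
By \ref{A3} and analyticity in $t$, the maps $DY(0)$ and $DY'(0)$ are injective. Choose $n'$ evaluations of output components at times in $J$, collected in a linear map $e$, such that $e\circ Y'$ is a local diffeomorphism. Put $\psi=(e\circ Y')^{-1}\circ e\circ Y$. For small $\xi$ we have $Y(\xi)=Y'(\xi')$ with $\xi'$ small, and necessarily $\xi'=\psi(\xi)$. Then $D\psi(0)$ is injective, so $n\le n'$. By symmetry, $n=n'$.
\end{proof}

The following conditions are imposed only on the true model, and they involve only its LQ approximation.

\begin{assumption}\label{ass:true}\hfill
\begin{enumerate}[label=(B\arabic*),leftmargin=*]
\item\label{B1} The eigenvalues of $\cH$ are $\pm\lambda_1,\dots,\pm\lambda_n$, where $\lambda_1,\dots,\lambda_n\in\CC$ are linearly independent over $\mathbb Q$.

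The spectrum is then simple. Hence there are complex linear coordinates $(a,b)$ in which $\omega=\sum_i da_i\wedge db_i$ and $e^{t\cH}$ acts by $a_i\mapsto e^{\lambda_it}a_i$, $b_i\mapsto e^{-\lambda_it}b_i$.
\item\label{B2} In such coordinates, the subspace $L=E\,\CC^n$ is a graph $b=Sa$. All principal minors of $S$ are nonzero, and the graph on $\{1,\dots,n\}$ that joins $i$ and $j$ when $S_{ij}\neq0$ is connected.
\item\label{B3} The pair $(\cC,\cH)$ is observable.
\end{enumerate}
\end{assumption}

\begin{remark}\label{rem:B}
The matrix $S$ is symmetric because $L$ is Lagrangian. The requirement that $L$ be a graph with nonzero principal minors says that $L$ is transversal to the $2^n$ invariant Lagrangian subspaces of $\cH$. In particular, $H-P$ is invertible for every symmetric solution $P$ of the algebraic Riccati equation. Connectedness excludes a splitting into independent subproblems.

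By the Hautus test, $(A,B)$ is controllable exactly when no eigenvector of $\cH$ has the form $(0,p)$. Thus \ref{B3} implies controllability. Conversely, under \ref{B1} and controllability, \ref{B3} holds for all $C$ outside finitely many proper subspaces.
\end{remark}

\section{Identifiability of the Hamiltonian system}\label{sec:ham}

Throughout Sections~\ref{sec:ham} and~\ref{sec:joint}, the model $\Sigma$ satisfies Assumption~\ref{ass:true} and $\Sigma'$ is indistinguishable from it.

\subsection{Gain variation and recovery of the extremal flow}

Put $I_i=a_ib_i$, and give the monomial $a^\mu b^\nu$ the \emph{weight} $\mu-\nu\in\mathbb Z^n$. A polynomial of weight $\gamma$ has the form $a^{\gamma_+}b^{\gamma_-}\rho(I)$, where $\gamma_\pm$ are the positive and negative parts of $\gamma$ and $\rho$ is a polynomial. The linear flow multiplies it by $e^{t\gamma\cdot\lambda}$. By \ref{B1}, different weights give different exponents.

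\begin{lemma}\label{lem:algebra}
The quadrics $\theta_i=I_i|_L=a_i(Sa)_i$ are algebraically independent, and $a_1,\dots,a_n$ are linearly independent over $\CC[\theta_1,\dots,\theta_n]$.
\end{lemma}

\begin{proof}
A common zero $a\ne0$ with support $K$ would satisfy $S_{KK}a_K=0$, contrary to \ref{B2}. So the origin is the only common zero. We now use the Cohen--Macaulay property of $\CC[a]$ in the following form \cite[Sec.~3]{stanley}. If $n$ homogeneous polynomials $\theta_i$ in $n$ variables have only the trivial common zero, they are algebraically independent. Moreover, any homogeneous polynomials whose classes form a basis of $\CC[a]/(\theta)$ form a basis of $\CC[a]$ as a free $\CC[\theta]$-module. Since the ideal $(\theta)$ contains no nonzero linear form, $a_1,\dots,a_n$ are part of such a basis.
\end{proof}

\begin{theorem}[Optimal trajectories determine analytic functions]\label{thm:unique}
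If a germ $g$ on $\R^{2n}$ satisfies $g(z(t;\xi))=0$ for all $t\in J$ and all small $\xi$, then $g=0$.
\end{theorem}

\begin{proof}
Otherwise, let $g_k$ be the lowest nonzero homogeneous part of $g$. Replace $\xi$ by $\varepsilon\xi$, divide by $\varepsilon^k$ and let $\varepsilon\to0$. This gives $g_k(e^{(t-T)\cH}E\xi)=0$ for all real $\xi$, and hence for all complex $\xi$. Splitting $g_k$ by weights, we obtain
\[
\sum_\gamma e^{(t-T)\gamma\cdot\lambda}\,a^{\gamma_+}(Sa)^{\gamma_-}\rho_\gamma(\theta(a))=0,\qquad t\in J,\quad a\in\CC^n .
\]
The exponentials are linearly independent on $J$, so every term vanishes. No $(Sa)_i$ is the zero polynomial, so $\rho_\gamma(\theta)=0$. Lemma~\ref{lem:algebra} gives $\rho_\gamma=0$ for all $\gamma$, a contradiction.
\end{proof}

\begin{proposition}\label{prop:flow}
There is an analytic local diffeomorphism $\Psi$ of $\R^{2n}$ such that $\Psi(z(t;\xi))=z'(t;\psi(\xi))$ and
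\[
D\Psi\,X=X'\circ\Psi,\qquad y'\circ\Psi=y,\qquad \Psi(\Lambda)=\Lambda' .
\]
\end{proposition}

\begin{proof}
Differentiating $Y=Y'\circ\psi$ at the origin gives $\cC e^{t\cH}E=\cC'e^{t\cH'}E'D\psi(0)$ on an interval, and hence for all $t$. The pair $(\cH,E)$ is controllable, because none of the left eigenvectors $a_i,b_i$ of $\cH$ vanishes on $L$. With \ref{B3}, the left side is a minimal realization of order $2n$. The right side has the same order, so $(\cC',\cH')$ is observable too.

Consequently, $j=(y,Xy,\dots,X^{2n-1}y)$ and its counterpart $j'$ are immersions at the origin. Differentiating $Y=Y'\circ\psi$ in time gives $j(z(t;\xi))=j'(z'(t;\psi(\xi)))$ for $t\in J$. Let $r$ be an analytic local left inverse of $j'$, and put $\Psi=r\circ j$. Then $\Psi(z(t;\xi))=z'(t;\psi(\xi))$ on $J$.

The germs $j'\circ\Psi-j$ and $D\Psi\,X-X'\circ\Psi$ vanish at all these points $z(t;\xi)$. By Theorem~\ref{thm:unique} they are zero. The first identity shows that $D\Psi(0)$ is invertible and that $y'\circ\Psi=y$. The second shows that $\Psi$ conjugates the flows, so the relation between trajectories extends to $[0,T]$. At $t=T$ it gives $\Psi(\Lambda)=\Lambda'$.
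\end{proof}

\subsection{Recovery of the symplectic form}

To pass from the flow to the cost we need the symplectic form. The next lemma describes the freedom left by the flow and the terminal condition. Let $\vartheta=\frac12\sum_i(a_i\,db_i-b_i\,da_i)$, so that $d\vartheta=\omega$ and $\vartheta_z(v)=\frac12\omega(z,v)$.

\begin{lemma}\label{lem:forms}
Let $\eta$ be a closed $2$-form on $\CC^{2n}$ whose coefficients are homogeneous polynomials of degree $k\ge0$. Suppose that $\eta$ is invariant under $e^{t\cH}$ and that its pullback to $L$ is zero. Then $\eta=d(\rho\vartheta)$, where $\rho$ is a polynomial in $I_1,\dots,I_n$ that is homogeneous of degree $k$ in $z$. Equivalently,
\begin{equation}\label{eq:radial}
\eta_z(v,w)=\rho\,\omega(v,w)+\tfrac12(\partial_v\rho)\,\omega(z,w)-\tfrac12(\partial_w\rho)\,\omega(z,v).
\end{equation}
\end{lemma}

\begin{proof}
By Cartan's formula, the $1$-form $\tau_z=\eta_z(z,\cdot)/(k+2)$ satisfies $d\tau=\eta$. It is invariant, and its pullback to $L$ is zero because $L$ is a linear subspace. Invariance forces the coefficient of $db_i$ to have the weight of $a_i$, and the coefficient of $da_i$ to have the weight of $b_i$. Hence
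\[
\tau=\sum_i\big(U_i(I)\,a_i\,db_i+V_i(I)\,b_i\,da_i\big)
\]
with polynomials $U_i,V_i$. Substitute $b=Sa$. The coefficient of $da_j$ gives
\[
\sum_i S_{ij}\big(U_i(\theta)+V_j(\theta)\big)a_i=0 .
\]
By Lemma~\ref{lem:algebra}, $U_i+V_j=0$ whenever $S_{ij}\ne0$. Since $S_{jj}\ne0$, we have $V_j=-U_j$. Connectedness then shows that all $U_i$ coincide. Thus $\tau=2U_1(I)\vartheta$.
\end{proof}

This freedom really occurs. In an LQ model, the map $z\mapsto\sqrt{1+\rho}\,z$ commutes with the flow, preserves $L$, and pulls $\omega$ back to $\omega+d(\rho\vartheta)$. We remove it by using the fact that the outputs depend on the state alone.

\begin{theorem}[Symplectic rigidity]\label{thm:rigid}
Suppose that one of the following holds:
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item $\rank C\ge2$;
\item both models are control-affine, $q=1$ and $CB\ne0$.
\end{enumerate}
Then $\Psi^*\omega'=\kappa\omega$ and $h'\circ\Psi=\kappa h$ for a real constant $\kappa\ne0$.
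\end{theorem}

\begin{proof}
Both $\omega$ and $\Psi^*\omega'$ are closed, are invariant under $\Phi_t$, and pull back to zero on $\Lambda$. The lowest homogeneous part of any form with these three properties satisfies the hypotheses of Lemma~\ref{lem:forms}. The case $k=0$ gives $(\Psi^*\omega')_0=\kappa\omega$, where $\kappa$ is real and nonzero.

Write $\tilde\omega=\kappa^{-1}\Psi^*\omega'=\omega+\eta$, and suppose that $\eta\neq0$. Its lowest part is then $\eta_k=d(\rho\vartheta)$ with $k\ge1$ and $\rho\ne0$. Let $\tilde X_g$ and $\{\cdot,\cdot\}^\sim$ be the Hamiltonian fields and the bracket of $\tilde\omega$. We have $\{f,g\}^\sim=df(\tilde X_g)=\omega(X_f,\tilde X_g)$ and $\{f,g\}=-dg(X_f)=\tilde\omega(X_f,\tilde X_g)$. Since $\tilde X_g(0)=X_g(0)$, subtraction gives
\begin{equation}\label{eq:brackets}
\{f,g\}^\sim=\{f,g\}-\eta_k\big(X_f(0),X_g(0)\big)+O_{k+1}.
\end{equation}
Let $\bar y=\cC z$ be the linear part of $y$. We claim that in both cases
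\begin{equation}\label{eq:key}
\{\rho,\bar y\}=g\,\bar y\qquad\text{for a scalar polynomial } g,
\end{equation}
where the bracket is taken componentwise.

\emph{Case (a).}
Put $v_i=X_{y_i}(0)$, so that $\omega(z,v_i)=-\bar y_i$ and $\partial_{v_i}\rho=\{\rho,\bar y_i\}$. The outputs are functions of the state in both models, so $\{y_i,y_j\}=\{y_i,y_j\}^\sim=0$. Hence $\omega(v_i,v_j)=0$ and, by \eqref{eq:brackets}, $\eta_k(v_i,v_j)=0$. Formula \eqref{eq:radial} becomes
\[
\{\rho,\bar y_i\}\,\bar y_j=\{\rho,\bar y_j\}\,\bar y_i .
\]
We may assume that $\bar y_1,\bar y_2$ are linearly independent. Then $\bar y_1$ divides $\{\rho,\bar y_1\}$, and the quotient $g$ satisfies \eqref{eq:key}.

\emph{Case (b).}
Put $v=X_y(0)$ and $w=X_{Xy}(0)$. By \eqref{eq:Gamma}, $\omega(w,v)=CG_0C^\top\ne0$. In a control-affine model, $\{Xy,y\}$ is a function of the state. Therefore
\[
\{\{Xy,y\},y\}=0,\qquad \{\{Xy,y\}^\sim,y\}^\sim=0 .
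\]
Applying \eqref{eq:brackets} to the outer bracket and then to the inner one, we get
\[
0=\{\{Xy,y\}^\sim,y\}+O_k=\partial_v\big[\eta_k(v,w)\big]+O_k .
\]
The first term on the right is homogeneous of degree $k-1$, so it vanishes. Choose linear coordinates $z=\zeta_1v+\zeta_2w+z_\perp$, with $z_\perp$ orthogonal to $v$ and $w$ with respect to $\omega$. Then \eqref{eq:radial} reads
\[
\eta_k(v,w)=\omega(v,w)\big(1+\tfrac12\zeta_1\partial_{\zeta_1}+\tfrac12\zeta_2\partial_{\zeta_2}\big)\rho .
\]
The operator in parentheses multiplies each monomial by a positive number. The left side does not depend on $\zeta_1$, so neither does $\rho$. Thus $\{\rho,\bar y\}=\partial_v\rho=0$, which is \eqref{eq:key} with $g=0$.

\emph{Conclusion.}
Write $\bar y=\sum_i(c_i^+a_i+c_i^-b_i)$. By \ref{B3}, all the vectors $c_i^\pm\in\CC^q$ are nonzero. With $\rho_i=\partial\rho/\partial I_i$, equation \eqref{eq:key} is
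\[
\sum_i\rho_i(I)\,(c_i^-b_i-c_i^+a_i)=g\sum_i(c_i^+a_i+c_i^-b_i).
\]
Fix a nonzero component $\bar y_j$. Every weight that occurs in the $j$th component of the left side also occurs in $\bar y_j$. Order the weights lexicographically. Largest weights add under multiplication, and so do smallest weights. If $g\neq0$, its largest weight is therefore at most $0$ and its smallest weight is at least $0$. So in every case $g$ has weight zero.

Comparing terms of equal weight now gives $-\rho_i=g=\rho_i$ for every $i$. Hence $\rho$ is constant, which contradicts $k\ge1$ and $\rho\ne0$. We conclude that $\eta=0$. Finally, $d(h'\circ\Psi)=(\Psi^*\omega')(X,\cdot)=\kappa\,dh$, and both Hamiltonians vanish at the origin.
\end{proof}

\section{Joint identifiability of dynamics and cost}\label{sec:joint}

\subsection{Recovery of the state space}

Suppose that the conclusion of Theorem~\ref{thm:rigid} holds. We use $\Psi$ to regard $(x,p)$ and $(x',p')$ as two coordinate systems on one phase space. It remains to show that the models agree on which functions describe the state.

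Let $\cA$ be the set of germs that are functions of $x$ alone and also functions of $x'$ alone. It contains the outputs. Applying \eqref{eq:Gamma} in each model gives
\begin{equation}\label{eq:both}
\Gamma(f,g)=\nabla_xf^\top G\,\nabla_xg=\kappa\,\nabla_{x'}f^\top G'\,\nabla_{x'}g,\qquad f,g\in\cA .
\end{equation}

\begin{lemma}\label{lem:state}
If $\cA$ contains $n$ germs with independent differentials at the origin, then $\Sigma$ and $\Sigma'$ are equivalent.
\end{lemma}

\begin{proof}
These germs form a coordinate system on each state space. Hence $x'=\sigma(x)$ for a local diffeomorphism $\sigma$, and $\cA$ contains all functions of $x$. By \eqref{eq:both}, $\kappa>0$ and $m'=m$. After changing the state coordinates of $\Sigma'$ and scaling its cost, we may assume that $x'=x$ and $\kappa=1$.

The form $\sum_i(p_i-p_i')\,dx_i$ is now closed, so it equals $ds$ with $s(0)=0$. It has no $dp$ component and vanishes at the origin, so $s=s(x)=O_2$. Shape $\Sigma$ by $s$. By \eqref{eq:lift} we may then assume that $p'=p$ as well. Thus $h'=h$, $c'=c$, and $\phi'=\phi$ because $\Lambda'=\Lambda$.

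Since $\su_p(0)$ is onto, there is an analytic map $\mathsf p(x,u)$ with $\mathsf p(0,0)=0$ and $\su(x,\mathsf p(x,u))=u$. Put $\beta(x,u)=\su'(x,\mathsf p(x,u))$. Evaluating \eqref{eq:h} for both models at $p=\mathsf p(x,u)$ gives
\[
F(x,u)=F'(x,\beta(x,u)),\qquad \ell(x,u)=\ell'(x,\beta(x,u)).
\]
In particular $B=B'\beta_u(0)$, so $\beta_u(0)$ is invertible.
\end{proof}

\subsection{Control-affine models with one sensor}

For a control-affine model with a scalar sensor, define
\[
f_0=c,\qquad f_{k+1}=\nabla f_k^\top G(x)\,\nabla c .
\]

\begin{theorem}[One sensor suffices]\label{thm:one}\hfill
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item Let $\Sigma$ be control-affine with $q=1$ and satisfy Assumption~\ref{ass:true}. Suppose that $CB\neq0$ and that $df_0(0),\dots,df_{n-1}(0)$ are linearly independent. Then $\Sigma$ is identifiable among all control-affine models.
\item Fix any control-affine $(F,\ell,\phi)$ that satisfies \ref{A1}, \ref{A2}, \ref{B1} and \ref{B2}, with $(A,B)$ controllable. Then the hypotheses of (a) hold for every scalar sensor $c$ with $c(0)=0$ whose Taylor polynomial of degree $n$ lies outside a proper algebraic set.
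\end{enumerate}
\end{theorem}

\begin{proof}
(a) Theorem~\ref{thm:rigid}(b) applies. Since $G$ depends only on $x$ and $G'$ only on $x'$, equation \eqref{eq:both} shows that $\cA$ is closed under $\Gamma$. Thus $f_{k+1}=\Gamma(f_k,c)$ lies in $\cA$ for every $k$, and Lemma~\ref{lem:state} applies.

(b) By Remark~\ref{rem:B}, both \ref{B3} and $CB\ne0$ hold for $C$ outside a proper algebraic set. Condition \ref{A3} follows from \ref{B3}. Put $Z=G\nabla c$. Induction on $k\ge1$ gives
\[
df_k=2D^{k+1}c\,[Z,\dots,Z,\cdot\,]+\big(\text{a polynomial in the derivatives of $c$ of order at most $k$}\big),
\]
where the coefficients of the polynomial depend only on $G$ and its derivatives. Hence $\det[df_0(0),\dots,df_{n-1}(0)]$ is a polynomial in the Taylor coefficients of $c$ of order at most $n$.

Fix $C$ with $CB\neq0$. Then $Z(0)=G_0C^\top\ne0$, so contraction with $k$ copies of $Z(0)$ maps symmetric $(k+1)$-tensors onto covectors. By choosing $D^2c(0),\dots,D^nc(0)$ in turn, we can give $df_1(0),\dots,df_{n-1}(0)$ any values. The determinant is therefore not the zero polynomial.
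\end{proof}

\subsection{Arbitrary analytic models}

In general $G$ depends on $p$, and $\cA$ need not be closed under $\Gamma$. We produce new elements of $\cA$ by eliminating the input instead. Let
\[
\mathcal R(\mu)=\begin{bmatrix}A-\mu\,\Id&B\\C&0\end{bmatrix}.
\]
As usual, $m$ outputs $y_1,\dots,y_m$ have a \emph{vector relative degree} $(r_1,\dots,r_m)$ if two conditions hold. The time derivatives $y_i^{(k)}$, $k<r_i$, along $\dot x=F(x,u)$ do not depend on $u$ near the origin. In addition, $WB$ is invertible, where
\[
w(x)=\big(y_1^{(r_1-1)},\dots,y_m^{(r_m-1)}\big),\qquad W=Dw(0).
\]
If $\rank CB=m$, then some $m$ outputs have relative degree $(1,\dots,1)$. Higher degrees cover, for example, position measurements on mechanical systems.

\begin{theorem}[Joint identifiability without structural assumptions]\label{thm:general}
Let $\Sigma$ satisfy Assumption~\ref{ass:true}. Suppose that $\rank C\ge2$, that some $m$ outputs have a vector relative degree, and that $\rank\mathcal R(\mu)=n+m$ for all $\mu\in\CC$. Then $\Sigma$ is identifiable among all models.
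\end{theorem}

\begin{proof}
Theorem~\ref{thm:rigid}(a) applies. Since $G$ and $G'$ are positive semidefinite, \eqref{eq:Gamma} and \eqref{eq:both} give, for $f\in\cA$ and at each point,
\begin{equation}\label{eq:null}
\nabla_p(Xf)=0\iff\Gamma(f,f)=0\iff\nabla_{p'}(Xf)=0 .
\end{equation}
Here $\nabla_p$ is taken at fixed $x$, and $\nabla_{p'}$ at fixed $x'$. In particular, if $f\in\cA$ and $Xf$ depends only on $x$, then $Xf\in\cA$. By induction, all components of $w$ lie in $\cA$.

Put $v=Xw$. The fields $X_{w_j}$ annihilate both $x$ and $x'$. The matrix
\[
M=(X_{w_j}v_i)_{ij}=Dw\,G\,Dw^\top
\]
is invertible near the origin. Hence $(x,v)$ and $(x',v)$ are submersions. By the implicit function theorem, the flows of the $X_{w_j}$ move every small point into $\{v=0\}$ without changing $x$ or $x'$.

Let $f\in\cA$ and fix a small point $z_0$. Since $G$ has rank $m$ and $M$ is invertible, there is $\nu\in\R^m$ with $G\nabla(f-\nu^\top w)=0$ at $z_0$. By \eqref{eq:null}, the covector $d(Xf)-\nu^\top dv$ at $z_0$ lies both in the span of $dx$ and in the span of $dx'$. As $z_0$ is arbitrary, there are analytic functions $\chi,\chi'$ with
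\[
Xf=\chi(x,v)=\chi'(x',v).
\]
Moving a point into $\{v=0\}$ as above gives $\chi(x,0)=\chi'(x',0)$ everywhere. Thus $\mathcal Tf:=\chi(x,0)$ belongs to $\cA$.

To first order, $Xf=df(0)(Ax+B\su)$ and $v=W(Ax+B\su)$. Eliminating $\su$ gives
\[
d(\mathcal Tf)(0)=df(0)A_0,\qquad A_0:=A-B(WB)^{-1}WA .
\]
So every row of every matrix $CA_0^k$ is the differential at the origin of an element of $\cA$.

The pair $(C,A_0)$ is observable. Indeed, if $A_0x=\mu x$ and $Cx=0$, then $(x,-(WB)^{-1}WAx)$ lies in the kernel of $\mathcal R(\mu)$, so $x=0$. Lemma~\ref{lem:state} completes the proof.
\end{proof}

The next corollary includes a partial-observation counterpart of the joint identifiability theorem of \cite{ynj}.

\begin{corollary}\label{cor:inputs}
In Theorem~\ref{thm:one}(a) or Theorem~\ref{thm:general}, suppose that demonstrations of the two models with equal outputs also have equal inputs on $J$. Then \eqref{eq:equiv} holds with $\beta(x,u)=u$. If both LQ approximations also satisfy $N=0$, $\operatorname{tr}R=m$ and $H=\alpha Q$ for the same $\alpha\ge0$, then they differ only by a linear change of state coordinates.
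\end{corollary}

\begin{proof}
Theorem~\ref{thm:unique} gives $\su'\circ\Psi=\su$. The normalizations in the proof of Lemma~\ref{lem:state} preserve this identity, so $\beta(x,u)=u$.

For the second claim, change coordinates linearly so that $D\sigma(0)=\Id$, and put $\Pi=\nabla^2s(0)$. The lowest-order terms of \eqref{eq:equiv} give $(A',B',C')=(A,B,C)$ and $R'=\kappa R$, so $\kappa=1$. They also give $\Pi B=0$, $Q'=Q+\Pi A+A^\top\Pi$ and $H'=H-\Pi$. Hence $\Pi+\alpha(\Pi A+A^\top\Pi)=0$. If $\alpha=0$, then $\Pi=0$. If $\alpha>0$, then $\ker\Pi$ is $A$-invariant and contains the range of $B$, so $\Pi=0$ by controllability.
\end{proof}

\begin{remark}[Unknown horizon]
The two models may have different horizons, provided that both contain $J$. Truncate both at the right endpoint of $J$, and use the value functions as terminal costs. This multiplies $S$ on both sides by an invertible diagonal matrix, which preserves \ref{B2}. Theorems~\ref{thm:one} and~\ref{thm:general} then give the first three identities in \eqref{eq:equiv}.
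\end{remark}

\section{Limits of identifiability and the sensor threshold}\label{sec:limits}

\subsection{Two obstructions}

With too few sensors, one can shear the state coordinates inside the phase space without changing any output.

\begin{theorem}[Too few sensors]\label{thm:few}
Let $\Sigma$ satisfy \ref{B3}. Suppose that $q<n$, that $\rank CB=q$, and that $\rank\mathcal R(\mu)=n+q$ for all $\mu\in\mathrm i\R$. Then there is a model $\Sigma'$ with $n$ inputs that is indistinguishable from $\Sigma$ but not equivalent to it. If $\Sigma$ is LQ, then $\Sigma'$ can be taken to be LQ.
\end{theorem}

\begin{proof}
We first find a symmetric matrix $\Delta\neq0$ such that $C\Delta=0$ and $A\Delta+\Delta A^\top$ is negative definite on $\ker B^\top$. If $m=n$, any nonzero symmetric $\Delta$ with $C\Delta=0$ will do. Let $m<n$, and suppose that no such $\Delta$ exists.

The restrictions to $\ker B^\top$ of the forms $A\Delta+\Delta A^\top$ with $C\Delta=0$ then make up a subspace that contains no definite form. By separation, there is a nonzero matrix $V$ of full row rank with $VB=0$ and $\operatorname{tr}(V^\top VA\Delta)=0$ for all these $\Delta$. Taking $\Delta=xx^\top$ gives $\langle Vx,VAx\rangle=0$ for $x\in\ker C$. Equivalently, $\|V(A+\Id)x\|=\|V(A-\Id)x\|$ on $\ker C$. Hence $V(A+\Id)=UV(A-\Id)$ on $\ker C$ for some orthogonal matrix $U$.

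Multiply by a left eigenvector of $U$ with eigenvalue $\tau$, where $|\tau|=1$. We obtain complex rows $r\ne0$ and $r_1$ with
\[
rB=0,\qquad r\big((1-\tau)A+(1+\tau)\Id\big)=r_1C .
\]
If $\tau=1$, then $r_1\neq0$ and $r_1CB=0$. If $\tau\ne1$, then $\mathcal R(\mu)$ loses row rank at $\mu=(\tau+1)/(\tau-1)\in\mathrm i\R$. Both cases are excluded, so $\Delta$ exists.

Since $\rank C=q$, a change of state coordinates tangent to the identity makes $c(x)=Cx$. Consider the symplectic shear
\begin{equation}\label{eq:shear}
x'=x-\varepsilon\Delta p,\qquad p'=p,
\end{equation}
and put $h'(x',p')=h(x,p)$. Then $y=Cx'$, and
\[
-h'_{p'p'}(0)=G_0-\varepsilon(\bar A\Delta+\Delta\bar A^\top)-\varepsilon^2\Delta\bar Q\Delta .
\]
On $\ker G_0=\ker B^\top$, the forms $\bar A\Delta+\Delta\bar A^\top$ and $A\Delta+\Delta A^\top$ agree. By a Schur complement, the displayed matrix is positive definite for small $\varepsilon>0$. Define
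\[
F'(x',u')=u',\qquad c'(x')=Cx',\qquad
\ell'(x',u')=\max_{p'\ \mathrm{small}}\big(h'(x',p')-p'^\top u'\big).
\]
By Legendre duality, these data satisfy \ref{A1} and have Hamiltonian $h'$.

For small $\varepsilon$, the shear maps the graph of $P(t)$ to the graph of $P(t)(\Id-\varepsilon\Delta P(t))^{-1}$ for all $t\in[0,T]$. The image of $\Lambda$ is therefore the graph of a gradient $\nabla\phi'$, and \ref{A2} holds. Condition \ref{A3} follows from \ref{B3}. The shear carries $(X,\Lambda,y)$ to $(X',\Lambda',y')$, so the models are indistinguishable. The construction preserves the LQ class.

Suppose that the models were equivalent. The differential of \eqref{eq:lift} at the origin would be a similarity between the observable pairs $(\cC,\cH)$ and $(\cC',\cH')$ that maps $\{x=0\}$ to $\{x'=0\}$. A similarity between observable pairs is unique, so it would equal \eqref{eq:shear}. This is impossible because $\Delta\neq0$.
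\end{proof}

The second obstruction is arithmetic. It persists when the plant is known and all states and inputs are recorded.

\begin{proposition}[Resonances]\label{prop:resonance}
Let $\Sigma$ be LQ with $c(x)=x$. Suppose that $\cH$ is diagonalizable and that its eigenvalues span a $\mathbb Q$-vector space of dimension $d<m$. Then there is a polynomial $\ell'$ such that $(F,\ell',\phi,c)$ has the same optimal state--input trajectories as $\Sigma$ but is not equivalent to it.
\end{proposition}

\begin{proof}
The eigenvalues generate a free abelian group with a basis $\nu_1,\dots,\nu_d$. Along optimal trajectories, the $n+m$ components of $(x,u)$ are rational functions of the $n+d$ quantities $\xi_i$ and $e^{\nu_jt}$. Hence a nonzero polynomial $g(x,u)$ vanishes on all these trajectories. Passing to its real or imaginary part, we may take $g$ real. We have $g(0,0)=0$, and $g$ depends on $u$ because $x(T)=\xi$ is arbitrary.

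Put $\ell'=\ell+g^4$. Then $\ell'\ge\ell$, with equality along the optimal trajectories, so the minimizers do not change. An equivalence would have $\sigma(x)=x$ and then $\beta(x,u)=u$. By \eqref{eq:equiv}, $\ell'$ would have degree two in $u$, which is false.
\end{proof}

\subsection{Genericity and the sharp threshold}

Below, ``almost every'' refers to Lebesgue measure on the set of tuples $(A,B,C,Q,N,R,H)$ satisfying \ref{A1} and \ref{A2}. The theorem and its proof are also valid within the family $N=0$, $Q\succ0$, $H=\alpha Q$ for any fixed $\alpha\ge0$, which has the cost structure used in \cite{ynj}.

\begin{theorem}[Sensor threshold]\label{thm:threshold}
Fix $n\ge2$, $1\le m\le n$ and $q\ge1$. Almost every LQ approximation satisfies Assumption~\ref{ass:true} and has the following property.
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item If $q\ge\min\{m+1,n\}$, every model with this LQ approximation is identifiable among all models.
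\item If $q<\min\{m+1,n\}$, no model with this LQ approximation is identifiable among all models, and the LQ model itself is not identifiable among LQ models.
\end{enumerate}
\end{theorem}

\begin{proof}
\emph{Genericity of Assumption~\ref{ass:true}.}
The matrices $\cH$ and $E$ are defined for all complex parameters with $R$ invertible, so we may use a test point that violates \ref{A1}. Take $B=0$, $N=0$, $R=\Id$, $H=\alpha Q$ with $\alpha\ge0$, and $A=\operatorname{diag}(\lambda_i)$ with positive, rationally independent $\lambda_i$. Modal coordinates are $a=x$ and $b=p+\Pi x$, where $\Pi_{ij}=Q_{ij}/(\lambda_i+\lambda_j)$. Hence
\[
S_{ij}=\Big(\alpha+\frac1{\lambda_i+\lambda_j}\Big)Q_{ij}.
\]
Choose $Q$ so that $S=\Id+\mathbf 1\mathbf 1^\top$, where $\mathbf 1$ is the vector of ones. Then \ref{B1} and \ref{B2} hold.

For $\gamma\in\mathbb Z^n\setminus\{0\}$, the product of $\gamma\cdot\lambda$ over all signed permutations of $\lambda$ is a polynomial in the coefficients of the characteristic polynomial of $\cH$. It is nonzero at the test point. So \ref{B1} fails only on a countable union of null sets.

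Next, consider the complex parameters at which $\cH$ has simple spectrum and \ref{B2} holds in some modal coordinates. This set is constructible by Chevalley's theorem, and it contains a Euclidean neighborhood of the test point. It therefore contains the complement of a proper algebraic set, and so \ref{B2} holds almost everywhere. Condition \ref{B3} holds almost everywhere by Remark~\ref{rem:B}.

\emph{Part (a).}
Here $q\ge\max\{m,2\}$, so almost everywhere $\rank C\ge2$ and $WB$ is invertible, where $W$ consists of the first $m$ rows of $C$. By Theorem~\ref{thm:general}, it remains to check that $\mathcal R(\mu)$ is injective for all $\mu$. This is the known generic absence of zeros in tall systems \cite{anderson}, and we include the argument.

If $q\ge n$, then $C$ is almost always injective, which suffices. Otherwise $q\ge m+1$. A nonzero kernel vector $(x,u)$ of $\mathcal R(\mu)$ has $x\ne0$, $Cx=0$ and $A_0x=\mu x$. As $A$ varies, the restriction of $A_0$ to $\ker W$ ranges linearly over all operators on that space, so it almost always has simple spectrum. Almost every choice of row $m+1$ of $C$ then annihilates none of its eigenvectors.

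\emph{Part (b).}
Here $q\le m$ and $q<n$. Almost everywhere $CB_1$ is invertible, where $B_1$ consists of the first $q$ columns of $B$. The corresponding maximal minor of $\mathcal R(\mu)$ is a polynomial of degree $n-q$ in $\mu$. Replacing $A$ by $A+\tau\Id$ translates its roots by $\tau$, so for all but finitely many real $\tau$ no root is imaginary. By Fubini's theorem, the hypotheses of Theorem~\ref{thm:few} hold almost everywhere.
\end{proof}

\section{A worked example}\label{sec:example}

The hypotheses can be checked by hand for the inverted pendulum
\[
\dot x_1=x_2,\qquad \dot x_2=\sin x_1+u,\qquad
\ell=\tfrac12(5x_1^2+3x_2^2+u^2),\qquad \phi=0,
\]
observed through $y=2x_1+x_2+x_1x_2$.

The characteristic polynomial of $\cH$ is $\mu^4-5\mu^2+6$. Its roots are $\pm\sqrt2$ and $\pm\sqrt3$, so \ref{B1} holds. The eigenvector for $\mu$ is
\[
x=(1,\mu),\qquad p=\big((\mu^2-6)/\mu,\ 1-\mu^2\big).
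\]
The four costate parts, $(\mp2\sqrt2,-1)$ and $(\mp\sqrt3,-2)$, are pairwise independent. Hence $L=\{p=0\}$ is transversal to every plane spanned by two eigenvectors. The four Lagrangian planes give the condition on the principal minors, and the other two planes give $S_{12}\ne0$. Thus \ref{B2} holds. Since $Cx=2+\mu\neq0$ for each eigenvector, \ref{B3} holds as well.

We have $CB=1$ and $f_1=(1+x_1)^2$. The differentials $df_0(0)=2dx_1+dx_2$ and $df_1(0)=2dx_1$ are independent. By Theorem~\ref{thm:one}, every control-affine model with the same small scalar demonstrations is equivalent to this pendulum with this cost.

The linearized plant has a single zero, at $\mu=-2$, so Theorem~\ref{thm:few} applies. It shows that the LQ approximation is not identifiable even among LQ models. It also shows that the pendulum has an inequivalent explanation, which cannot be control-affine. If the angle $x_1$ is recorded as a second output, Theorem~\ref{thm:general} excludes all inequivalent analytic explanations.

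\section{Conclusion}\label{sec:conclusion}

We have shown that the outputs of finite-horizon optimal trajectories near an equilibrium generically determine the analytic control problem that produced them, up to coordinates, scaling and shaping, provided that there are enough sensors. One generic sensor is enough within the control-affine class. Among all analytic models, with $n\ge2$ and an unknown number of inputs, the required number is exactly $\min\{m+1,n\}$.

These are uniqueness theorems for exact data, and they give neither an estimator nor an error bound. The proof of Theorem~\ref{thm:unique} must separate exponentials whose exponents can be very close at high degree, so we expect high-order coefficients to be poorly conditioned. Quantifying this, in the spirit of the indices of \cite{ynj}, is open. We also do not know whether \ref{B1} can be replaced by an open condition in the control-affine class, or how far the threshold drops for nonlinear models when the number of inputs is known.

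\end{document}
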